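# CONVERGENCE OF TRUST REGION ALGORITHMS FOR COMPOSITE OPTIMIZATION WITH A NONCONVEX OUTER FUNCTION

Claude

*Autonomous unpublished manuscript*

Yuan proved that a class of trust region algorithms for minimizing $h(f(x))$, with $h$ convex and $f$ continuously differentiable, converges globally when the second derivative approximations grow at most linearly. We remove the convexity, keeping his algorithms, his globally solved subproblems and his assumption of bounded iterates. If $h$ is locally Lipschitz and the matrices satisfy Powell's growth condition, then some accumulation point satisfies the multiplier rule with limiting subgradients. Stationarity of the composite function itself is a stronger property. For concave moduli of continuity of the Jacobian, we show that it is guaranteed exactly when an integral combining the conditions of Powell and Osgood diverges. Powell's condition alone guarantees it if $h$ is also semialgebraic and the Jacobian is Hölder continuous. Some non-Lipschitz functions $h$ are covered too.

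Key words: Trust Region Algorithms, Nonconvex Composite Optimization, Limiting Subgradients, Osgood Condition.

## 1. Introduction

The convergence theory of Fletcher [8] and Yuan [21] for trust region algorithms concerns the problem

$$\min_{x\in\mathbb R^n}\ F(x)\equiv h(f(x)), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J(x)$ and $h$ is convex. Convexity excludes truncated losses, pointwise minima and $\ell_p$ terms with $p<1$. Here $h:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is a function that has a closed domain and is continuous on that domain. The main case is that of an arbitrary finite, locally Lipschitz $h$.

The algorithms are those of [21], with the Euclidean norm. They start from a point $x_1$ with $F(x_1)<\infty$ and a radius $\Delta_1\in(0,\bar\Delta]$. Given $x_k$, $\Delta_k$ and a symmetric matrix $B_k$, the step $d_k$ is a global minimizer, subject to $\|d\|\le\Delta_k$, of

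$$\phi_k(d)=l_k(d)+\tfrac12d^TB_kd,\qquad l_k(d)=h(f(x_k)+J(x_k)d). \tag{1.2}$$

Then

$$x_{k+1}=\begin{cases}x_k+d_k&\text{if }F(x_k+d_k)<F(x_k),\\ x_k&\text{otherwise.}\end{cases} \tag{1.3}$$

We write $P_k=F(x_k)-\phi_k(d_k)$, and call the iteration *successful* if

$$F(x_k)-F(x_{k+1})\ge c_2P_k. \tag{1.4}$$

The next radius is any positive number such that

$$\begin{aligned}\|d_k\|&\le\Delta_{k+1}\le\min\{c_1\Delta_k,\bar\Delta\}&&\text{after a successful iteration,}\\ c_3\|d_k\|&\le\Delta_{k+1}\le c_4\Delta_k&&\text{otherwise,}\end{aligned} \tag{1.5}$$

where $c_1\ge1$, $0<c_2<1$ and $0<c_3\le c_4<1$.

For finite convex $h$ and bounded iterates, Yuan [21] shows that some accumulation point is stationary if $\|B_k\|=O(k)$. He notes that it is enough to have Powell's [13] condition

$$\sum_{k=1}^\infty 1/M_k=\infty,\qquad M_k=\max\{1,\|B_1\|,\dots,\|B_k\|\}. \tag{1.6}$$

This condition has since been carried over to other rules for the radius [9, 15]. Growing matrices have also been treated for the sum of a smooth function and a nonconvex regularizer [12], where the nonsmooth term is not composed with a nonlinear map.

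Other work enlarges the class of functions. Dennis, Li and Tapia [5] treat regular functions. Qi and Sun [14] extend Yuan's theorem to Lipschitz functions that have a suitable iteration function $\varphi$. One of their requirements is $\varphi(x,td)\le t\varphi(x,d)$ for $0\le t\le1$, which $l_k(d)-l_k(0)$ need not satisfy when $h$ is nonconvex. The methods in [1, 2, 11] use different models, with bounded second order terms, and give stationarity in the sense of Clarke, which is weaker than the sense used below.

Outside the trust region setting, Greenstein and Hallak [10, Appendix D.4] obtain a multiplier rule with limiting subgradients of a Lipschitz outer function. The work closest in spirit to ours is that of Drusvyatskiy, Ioffe and Lewis [7], from which we take the idea of comparing a model step with the subgradients of $F$ at nearby points. They minimize nonconvex models over the whole space, with an error bound independent of $k$, and prove stationarity when the steps tend to zero. In our setting a step may be short merely because $\Delta_k$ is small or $B_k$ is large, and the difficulty is to control this.

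We make two *standing assumptions*. The first is that $\{x_k\}$ is an infinite bounded sequence, so $F(x_k)$ decreases to a finite limit $F_\infty$. The second is that

$$|l_k(d)-F(x_k+d)|\le\|d\|\,\omega(\|d\|)\qquad\text{for all }k\text{ and }0<\|d\|\le1, \tag{1.7}$$

where $\omega$ is positive and nondecreasing on $(0,1]$, and $\omega(t)\to0$ as $t\to0$. The left side is read as zero if both terms are infinite.

When $h$ is locally Lipschitz, (1.7) is automatic: $\omega$ can be a multiple of a modulus of continuity of $J$ on a large ball. When $h$ and $J$ are locally Hölder continuous with exponents $\alpha$ and $\nu$, and $\alpha(1+\nu)>1$, it holds with a multiple of $t^{\alpha(1+\nu)-1}$. By appending $x$ to $f(x)$, one can also add to $F$ any function that has a closed domain and is continuous on it, such as the indicator of a closed set. Such a term contributes no error to (1.7).

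Under the standing assumptions we prove three main results.

First, (1.6) implies that some accumulation point satisfies a multiplier rule. For locally Lipschitz $h$ the rule is $0\in J(x)^T\partial h(f(x))$, where $\partial$ is the limiting subdifferential. Thus Yuan's theorem holds with "convex" replaced by "locally Lipschitz".

Second, let $N(t)\in[0,\infty]$ be the number of indices $k$ with $M_k\le1/t$. Some accumulation point has the stronger property $0\in\partial F(x)$ if

$$\int_0^1\min\Big\{N(t),\frac1{\omega(t)}\Big\}\,dt=\infty. \tag{1.8}$$

The divergence of $\int_0^1N(t)\,dt$ is (1.6), and that of $\int_0^1dt/\omega(t)$ is Osgood's condition. We show that (1.8) is exact for every concave $\omega$ and every nondecreasing bound on $\|B_k\|$.

Third, (1.6) suffices for the stronger property if $h$ is locally Lipschitz and semialgebraic and $J$ is locally Hölder continuous. It also suffices, without these restrictions, if successful iterations never reduce the radius.

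## 2. Stationary points

Let $G$ have a closed domain and be continuous on it, as is true of $h$, $F$ and $l_k$. A vector $v$ is a *regular subgradient* of $G$ at $z\in\operatorname{dom}G$ if
$$G(z')\ge G(z)+v^T(z'-z)+o(\|z'-z\|).$$
Consider regular subgradients $v_j$ at points $z_j\to z$. The set $\partial G(z)$ consists of the limits of such sequences $v_j$. The set $\partial^\infty G(z)$ consists of the limits of sequences $t_jv_j$ with $t_j\downarrow0$.

We call $x\in\operatorname{dom}F$ *stationary* if $0\in\partial F(x)$. We call it *critical* if there is a vector $\lambda$ such that

$$J(x)^T\lambda=0,\quad\text{and either}\quad\lambda\in\partial h(f(x))\quad\text{or}\quad0\ne\lambda\in\partial^\infty h(f(x)). \tag{2.1}$$

The following facts are in Rockafellar and Wets [16, 8.7, 8.12, 9.13 and 10.6].

**Lemma 2.1.** (i) *The graph of $\partial F$ is closed.*

(ii) *If $h$ has Lipschitz constant $L$ near $y$, then $\partial^\infty h(y)=\{0\}$ and $\|\lambda\|\le L$ for all $\lambda\in\partial h(y)$. If $h$ is convex, then $\partial h$ is the subdifferential of convex analysis.*

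(iii) *Let $e:\mathbb R^n\to\mathbb R^m$ be continuously differentiable and let $v\in\partial(h\circ e)(z)$. Then either $e'(z)^T\lambda=v$ for some $\lambda\in\partial h(e(z))$, or $e'(z)^T\lambda=0$ for some unit vector $\lambda\in\partial^\infty h(e(z))$.*

Hence stationary points are critical. For locally Lipschitz $h$ only the first alternative in (2.1) can occur. For finite convex $h$ both notions coincide with the first order condition of [21].

As in [7], approximate stationarity is measured at nearby points. We say that $x$ is *$\varepsilon$-stationary* if there are $z$ and $v\in\partial F(z)$ with $\|z-x\|\le\varepsilon$ and $\|v\|\le\varepsilon$. If no accumulation point of $\{x_k\}$ is stationary, then boundedness and Lemma 2.1(i) give $\varepsilon\in(0,1]$ and $k_0$ such that

$$x_k\text{ is not }\varepsilon\text{-stationary for any }k\ge k_0. \tag{2.2}$$

The next lemma replaces the convexity argument of [21]. It is a finite dimensional form of a familiar consequence of Ekeland's variational principle.

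**Lemma 2.2.** *Suppose that $x$ is not $\varepsilon$-stationary, $y\in\operatorname{dom}F$, $r>0$ and $\|y-x\|+r\le\varepsilon$. Then there is a point $z$ with $\|z-y\|=r$ and $F(z)\le F(y)-\varepsilon r/2$.*

**Proof.** Let $z$ minimize $F(z)+\frac{\varepsilon}{2r}\|z-y\|^2$ subject to $\|z-y\|\le r$. If $\|z-y\|<r$, then $\varepsilon(y-z)/r$ is a regular subgradient of $F$ at $z$, which makes $x$ an $\varepsilon$-stationary point. So $\|z-y\|=r$, and comparison with the value at $y$ gives the inequality. □

From now on $y_k=f(x_k)+J(x_k)d_k$.

**Lemma 2.3.** *If $\|d_k\|<\Delta_k$, then either*

$$J(x_k)^T\lambda_k=-B_kd_k\quad\text{for some }\lambda_k\in\partial h(y_k), \tag{2.3}$$

*or $J(x_k)^T\lambda_k=0$ for some unit vector $\lambda_k\in\partial^\infty h(y_k)$. If, along a subsequence, $\|d_k\|<\Delta_k$, $M_k\|d_k\|\to0$ and $x_k\to x^*$, then $x^*$ is critical.*

**Proof.** Since $d_k$ is an unconstrained local minimizer of $\phi_k$, the vector $-B_kd_k$ is a regular subgradient of $l_k$ at $d_k$. The first assertion follows from Lemma 2.1(iii).

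In either alternative, the definitions of $\partial h$ and $\partial^\infty h$ provide a regular subgradient $\mu_k$ of $h$ at a point $z_k$ such that
$$\|z_k-y_k\|\le1/k,\qquad\|J(x_k)^T\mu_k\|\le(M_k\|d_k\|+1/k)(1+\|\mu_k\|).$$
Along the given subsequence $d_k\to0$, so $z_k\to f(x^*)$. If the vectors $\mu_k$ have an accumulation point, it satisfies the first alternative of (2.1) at $x^*$. Otherwise $\|\mu_k\|\to\infty$, and any accumulation point of $\mu_k/\|\mu_k\|$ satisfies the second. □

The last lemma of this section is needed only for Theorem 3.7. By *definable* we mean definable in a fixed o-minimal structure on the real field. Semialgebraic functions are the basic example. We use three known facts.

(a) A definable family of nonempty sets has a definable selection [17, Section 4].

(b) For a definable family of vector valued functions of one real variable, there is an integer $K_0$ with the following property. The domain of each function is a union of at most $K_0$ points and open intervals, and on each interval every component is continuously differentiable and monotone, possibly constant. This is a consequence of cell decomposition [17, Section 4].

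(c) If $h$ is locally Lipschitz and definable, and $z(\cdot)$ is a locally absolutely continuous curve, then for almost every $s$ we have $(h\circ z)'(s)=\lambda^Tz'(s)$ for all $\lambda\in\partial h(z(s))$. This is proved in [4, Theorem 5.8] for the larger Clarke subdifferential.

The lemma is a nonsmooth variant of Yomdin's [18] estimates for nearly critical values.

**Lemma 2.4.** *Let $h$ be locally Lipschitz and definable, and let $R>0$. There is a positive integer $K$ with the following property. Let $\|y\|\le R$, let $A$ be an $m\times n$ matrix with $\|A\|\le R$, and let $\rho,\theta\in(0,1]$. Let $V$ be the set of values $h(y+Ap+w)$ for which*
$$\|p\|\le\rho,\qquad\|w\|\le\theta\rho,\qquad\|A^T\lambda\|\le\theta\ \text{ for some }\lambda\in\partial h(y+Ap+w).$$
*Then $V$ is covered by $K$ intervals of length $K\theta\rho$.*

**Proof.** The graph of $\partial h$ is definable, so the sets $V$ form a definable family. By (a), for each $s\in V$ we can select an admissible pair $(p(s),w(s))$ with $h(y+Ap(s)+w(s))=s$, definably in $(s,y,A,\rho,\theta)$. Apply (b) to this selection, and let $I$ be one of the resulting intervals.

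Let $L$ be a Lipschitz constant of $h$ on the ball of radius $2R+2$ about the origin. By (c), almost everywhere on $I$ there is a $\lambda$ as in the statement such that
$$1=\lambda^T(Ap'(s)+w'(s))\le\theta\|p'(s)\|+L\|w'(s)\|.$$
The components are monotone, so $\int_I\|p'\|\le2n\rho$ and $\int_I\|w'\|\le2m\theta\rho$. Hence $I$ has length at most $2(n+mL)\theta\rho$. Any integer $K\ge\max\{K_0,2(n+mL)\}$ will do. □

## 3. Bounds for $B_k$

One of our results allows inexact steps, which satisfy $\|d_k\|\le\Delta_k$ and

$$P_k\ge\kappa\Big[F(x_k)-\min_{\|d\|\le\Delta_k}\phi_k(d)\Big] \tag{3.1}$$

for a constant $\kappa\in(0,1]$. We take $\kappa=1$, as in Section 1, unless a statement says otherwise. Given $\varepsilon\in(0,1]$, define $a$ and choose $\tau$ so that

$$a=\kappa(1-c_2)\varepsilon/32,\qquad0<\tau\le a,\qquad\omega(2\tau)\le a. \tag{3.2}$$

Put $t_k=\tau/M_k$ and $u_k=\min\{\Delta_k,t_k\}$.

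**Lemma 3.1.** *Let $\kappa\in(0,1]$, and suppose that $x_k$ is not $\varepsilon$-stationary. Then:*

(i) $P_k\ge\kappa\varepsilon u_k/4$;

(ii) *if $\|d_k\|\le t_k$, the iteration is successful and $x_{k+1}=x_k+d_k$;*

(iii) *if $\|d_k\|\le t_k$ and $\kappa=1$, then $\Delta_k-\|d_k\|\le(12/\varepsilon)\|d_k\|\,\omega(2\|d_k\|)$.*

**Proof.** By (1.7) and (3.2),

$$|\phi_k(d)-F(x_k+d)|\le2a\|d\|\qquad\text{for }\|d\|\le t_k. \tag{3.3}$$

Lemma 2.2 with $x=y=x_k$ and $r=u_k$ gives a point $z$ such that $z-x_k$ is feasible in the subproblem and
$$\phi_k(z-x_k)\le F(x_k)-\varepsilon u_k/2+2au_k\le F(x_k)-\varepsilon u_k/4.$$
This proves (i). In particular $d_k\ne0$.

If $\|d_k\|\le t_k$, then $\|d_k\|\le u_k$. Hence (3.3) and (i) give
$$F(x_k)-F(x_k+d_k)\ge P_k-2au_k\ge\Big(1-\frac{8a}{\kappa\varepsilon}\Big)P_k\ge c_2P_k>0,$$
which proves (ii).

For (iii), write $s=\|d_k\|$. We may assume that $s<\Delta_k$. Apply Lemma 2.2 with $x=x_k$, $y=x_k+d_k$ and $r=\min\{\Delta_k-s,s\}$, which is allowed because $s+r\le2\tau\le\varepsilon$. The vector $d=z-x_k$ satisfies $\|d\|\le\min\{\Delta_k,2s\}$ and $\|d-d_k\|=r$. By (1.7),
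$$l_k(d)-l_k(d_k)\le-\varepsilon r/2+3s\,\omega(2s).$$
The difference of the quadratic terms is
$$\tfrac12(d-d_k)^TB_k(d+d_k)\le\tfrac32M_ksr\le\tfrac32\tau r\le\varepsilon r/4.$$
Since $\phi_k(d)\ge\phi_k(d_k)$, we obtain $r\le(12/\varepsilon)s\,\omega(2s)$. This bound is at most $12as/\varepsilon<s$. Therefore $r=\Delta_k-s$, and (iii) follows. □

The next lemma plays the part of Powell's summation lemma [13], but it requires no lower bound on the radii.

**Lemma 3.2.** *Let $\kappa\in(0,1]$. If (2.2) holds, then $\sum_ku_k<\infty$. If (1.6) holds as well, then*

$$\liminf_{k\to\infty}M_k\Delta_k=0. \tag{3.4}$$

**Proof.** By (1.4), Lemma 3.1(i) and the finiteness of $F_\infty$, the sum of $u_k$ over the successful iterations is finite. Define
$$W_k=\int_0^{\Delta_k}\min\{1,t_k/s\}\,ds\ \ge0.$$
The integrand is nonincreasing in $s$, and equals $u_k/\Delta_k$ at $s=\Delta_k$. As $t_{k+1}\le t_k$, it follows that
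$$W_{k+1}-W_k\le(\Delta_{k+1}-\Delta_k)\,u_k/\Delta_k.$$
The right side is at most $(c_1-1)u_k$ on successful iterations, and at most $-(1-c_4)u_k$ on the others. Summing over $k$ shows that the sum of $u_k$ over the unsuccessful iterations is finite too. Finally, $u_k=\min\{M_k\Delta_k,\tau\}/M_k$, so (1.6) forces (3.4). □

**Theorem 3.3.** *Let the standing assumptions and (1.6) hold.*

(i) *Some accumulation point of $\{x_k\}$ is critical.*

(ii) *If $\Delta_{k+1}\ge\Delta_k$ on every successful iteration, then some accumulation point is stationary. This part holds for any $\kappa\in(0,1]$.*

**Proof.** If either conclusion fails, then no accumulation point is stationary, so (2.2) holds. We claim that there is a $\theta\in(0,\tau]$ such that, for all large $k$,
$$M_k\|d_k\|\le\theta\quad\Longrightarrow\quad\Delta_{k+1}\ge\Delta_k.$$
In case (ii) this follows from Lemma 3.1(ii), with $\theta=\tau$.

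In case (i), Lemma 2.3 and the boundedness of $\{x_k\}$ give a $\theta\in(0,\tau]$ such that, for large $k$, the inequality $M_k\|d_k\|\le\theta$ implies $\|d_k\|=\Delta_k$. The claim then follows from Lemma 3.1(ii) and (1.5).

On the other hand, if $M_k\|d_k\|>\theta$, then (1.5) gives $\Delta_{k+1}\ge c_3\theta/M_k$. Thus $M_{k+1}\Delta_{k+1}\ge\min\{M_k\Delta_k,c_3\theta\}$ for all large $k$, contrary to (3.4). □

Part (i) contains Theorems 3.1 and 3.5 of [21], because finite convex functions are locally Lipschitz and both growth conditions of that paper imply (1.6).

To obtain a stationary point under the general rule (1.5), we must allow for minimizers of $l_k$ that have no counterpart in $F$. These can shorten the steps, and hence the radii, although every iteration is successful. The following lemma limits the loss.

**Lemma 3.4.** *If (2.2) holds, $k\ge k_0$ and $0<t\le c_3\tau/(2M_k)$, then*

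$$\Delta_{k+1}\ge\min\{\Delta_k,2t\}-(24/\varepsilon)\,t\,\omega(4t). \tag{3.5}$$

**Proof.** If $\|d_k\|>t_k$, then $\Delta_{k+1}\ge c_3t_k\ge2t$. Otherwise the iteration is successful, so $\Delta_{k+1}\ge\|d_k\|$. This proves (3.5) if $\|d_k\|\ge2t$, and Lemma 3.1(iii) proves it if $\|d_k\|<2t$. □

**Theorem 3.5.** *If the standing assumptions and (1.8) hold, then some accumulation point of $\{x_k\}$ is stationary.*

**Proof.** Suppose not, so that (2.2) holds. Put $C=2/(c_3\tau)$, and note that $C\ge4$. Let $0<t\le\bar t=\min\{1/C,\Delta_{k_0}/2\}$, and consider any integer $k$ with
$$k_0\le k\le\min\Big\{N(Ct),\frac{\varepsilon}{24\,\omega(Ct)}\Big\}.$$
Since $\{M_j\}$ is nondecreasing, $M_j\le1/(Ct)$ for all $j\le k$. So Lemma 3.4 applies to the iterations $k_0,\dots,k-1$, and gives
$$\min\{\Delta_k,2t\}\ge2t-(k-k_0)(24/\varepsilon)\,t\,\omega(4t)\ge t.$$
Also $t_k\ge C\tau t\ge t$, so $u_k\ge t$. Counting these integers, we find
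$$\#\{k:u_k\ge t\}\ge\frac{\varepsilon}{24}\min\Big\{N(Ct),\frac1{\omega(Ct)}\Big\}-k_0.$$
The integral of the left side over $(0,\bar t]$ is at most $\sum_ku_k$. The integral of the right side is infinite, because the integral in (1.8) can diverge only at zero. This contradicts Lemma 3.2. □

**Corollary 3.6.** *Under the standing assumptions, some accumulation point is stationary in each of the following cases:*

(i) *$h$ and $J$ are locally Lipschitz, and (1.6) holds;*

(ii) *$\|B_k\|=O(k)$ and $\int_0^1dt/\omega(t)=\infty$.*

**Proof.** Let $G\ge0$ be nonincreasing, let $c>0$, and suppose that $\min\{G(t),c/t\}$ is integrable near zero. By monotonicity $t\min\{G(t),c/t\}\to0$ as $t\to0$. So the minimum equals $G(t)$ for small $t$, and $G$ is integrable near zero.

In case (i) we may take $1/\omega(t)=c/t$, and $G=N$ is not integrable near zero by (1.6). In case (ii) we have $N(t)\ge c/t$ for some $c>0$ and all small $t$, and $G=1/\omega$ is not integrable near zero. In both cases (1.8) follows. □

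Condition (1.8) never holds when $\omega(t)=t^\nu$ with $\nu<1$. For definable $h$ we can still prove convergence, by showing that few iterations incur the loss in (3.5).

**Theorem 3.7.** *Let $h$ be locally Lipschitz and definable, and let $J$ be locally Hölder continuous with some exponent $\nu\in(0,1]$. If $\{x_k\}$ is bounded and (1.6) holds, then some accumulation point is stationary.*

**Proof.** We take $\omega(t)=C_0t^\nu$ in (1.7), and suppose that (2.2) holds. Let $D$ be a closed ball containing the iterates, and let $R>0$ bound $\|f\|$ and $\|J\|$ on $D$. Let $K$ be given by Lemma 2.4, and let $L\ge1$ be a Lipschitz constant of $h$ on the ball of radius $2R+2$ about the origin. Choose $q\in(0,1)$ with $Kq^{\nu/2}\le1$, and put
$$b=\frac{c_2\varepsilon}{4},\qquad\theta=\frac{bq}{4(K+2)}.$$
Choose $\rho_0\in(0,1]$ such that $\omega(\rho_0)\le\theta$, and such that $\|J(x)-J(x')\|\le\theta/(2L)$ whenever $x,x'\in D$ and $\|x-x'\|\le\rho_0$.

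By (3.4), there are arbitrarily small $t>0$ for which some index $k'>k_0$ satisfies
$$\Delta_{k'}<t,\qquad tM_{k'}\le\min\{c_3\tau/2,\ \theta/4\}.$$
Take such a $t$ with $2t\le\Delta_{k_0}$ and $4t\le\rho_0$. Let $k_2\le k'$ be the first index after $k_0$ with $\Delta_{k_2}<t$. Let $k_1$ be the last index in $[k_0,k_2)$ with $\Delta_{k_1}\ge2t$.

For $k_1<k<k_2$ we have $t\le\Delta_k<2t\le t_k$. By Lemma 3.1 these iterations are successful, and

$$x_{k+1}=x_k+d_k,\qquad\|d_k\|\le2t,\qquad F(x_k)-F(x_{k+1})\ge bt. \tag{3.6}$$

Let $S$ be the set of those among them for which $\|d_k\|<\Delta_k$. The others do not reduce the radius. Applying (3.5) to $k_1$ and to the members of $S$, we get
$$t>\Delta_{k_2}\ge2t-(|S|+1)(24/\varepsilon)\,t\,\omega(4t).$$
Therefore

$$|S|+1>\frac{\varepsilon}{24\,C_0(4t)^\nu}. \tag{3.7}$$

We now bound $|S|$ from above. Let $H(\ell)$ be the largest cardinality of a subset of $S$ of diameter at most $\ell$. We claim that

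$$H(\ell)\le K\,H(q\ell)\qquad\text{for }1\le\ell\le\rho_0/(4t). \tag{3.8}$$

Let $T$ be a nonempty subset of $S$ of diameter at most $\ell$, and let $i$ be its least element. Put $y=f(x_i)$, $A=J(x_i)$ and $\rho=4t\ell\le\rho_0$. For $k\in T$, (3.6) gives
$$\|x_k-x_i\|+\|d_k\|\le2t(\ell+1)\le\rho.$$
We can write $y_k=y+Ap+w$, where
$$p=x_{k+1}-x_i,\qquad w=[f(x_k)-f(x_i)-A(x_k-x_i)]+(J(x_k)-A)d_k.$$
Then $\|p\|\le\rho$, and $\|w\|\le\theta\rho$ by the choice of $\rho_0$. Since $h$ is locally Lipschitz, (2.3) holds, and
$$\|A^T\lambda_k\|\le\|B_kd_k\|+L\|A-J(x_k)\|\le2tM_k+\theta/2\le\theta.$$
Thus $h(y_k)$ belongs to the set $V$ of Lemma 2.4.

By (1.7), $|h(y_k)-F(x_{k+1})|\le\theta\rho$. So the values $F(x_{k+1})$, $k\in T$, are covered by $K$ intervals of length $(K+2)\theta\rho=bt\,q\ell$. By (3.6), two indices whose values lie in the same interval differ by at most $q\ell$. This proves (3.8).

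Take $\ell=\rho_0/(4t)$, and let $j$ be the least integer with $q^j\ell<1$. Then $H(q^j\ell)\le1$, so (3.8) yields
$$H(\ell)\le K^j\le q^{-j\nu/2}\le(\ell/q)^{\nu/2}.$$
By (3.6), the diameter of $S$ is at most $(F(x_1)-F_\infty)/(bt)$. Splitting $S$ into sets of diameter at most $\ell$, we obtain
$$|S|\le\Big(1+\frac{4(F(x_1)-F_\infty)}{b\rho_0}\Big)\Big(\frac{\rho_0}{4qt}\Big)^{\nu/2}.$$
All the constants are independent of $t$, so this contradicts (3.7) when $t$ is small enough. □

## 4. Necessity of the conditions

Let $1\le\beta_1\le\beta_2\le\cdots$, and let $N_\beta(t)$ be the number of $k$ with $\beta_k\le1/t$. If $\|B_k\|\le\beta_k$ for all $k$, then $N\ge N_\beta$. So Theorem 3.5 applies whenever $\int_0^1\min\{N_\beta,1/\omega\}\,dt$ diverges. The following theorem is the converse.

**Theorem 4.1.** *Let $\omega$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. Suppose that*
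$$\int_0^1\min\{N_\beta(t),1/\omega(t)\}\,dt<\infty.$$
*Then, for any admissible $c_1,\dots,c_4$ and $\bar\Delta$, there are a map $f:\mathbb R\to\mathbb R^2$, a Lipschitz function $h:\mathbb R^2\to\mathbb R$ that is bounded below, and a run of the algorithm such that:*

(i) *$\|J(x)-J(x')\|\le\omega(|x-x'|)$ for all $x,x'$, and (1.7) holds;*

(ii) *$0\le B_k\le\beta_k$, every subproblem has a unique solution, and every iteration is successful;*

(iii) *the iterates converge to a point near which $F(x)=-x$.*

**Proof.** Put $s_0=\min\{1,\bar\Delta\}$. For $k\ge1$ let $\sigma_k$ be the positive root of $\sigma(1+\omega(\sigma)/8)=s_{k-1}$, and let $s_k=\min\{\sigma_k,1/\beta_k\}$. Then

$$s_{k-1}-s_k\ge s_k\,\omega(s_k)/8,\qquad\text{with equality if }s_k=\sigma_k. \tag{4.1}$$

The number of $k\ge1$ with $s_k\in[t,2t]$ is at most $N_\beta(t)$. By (4.1) it is also at most $1+8/\omega(t)$. Integration over $t\in(0,1]$ gives
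$$\tfrac12\sum_{k\ge1}s_k\le1+8\int_0^1\min\{N_\beta(t),1/\omega(t)\}\,dt<\infty.$$
Hence the points $x_1=0$, $x_{k+1}=x_k+s_k$ converge to a limit $x^*$.

Let $E$ be the complement of $\bigcup_k(x_k,x_{k+1})$, and define
$$g(x)=\tfrac12\int_0^x\omega(\operatorname{dist}(s,E))\,ds,\qquad f(x)=(x,g(x)).$$
The function $g$ is nondecreasing, and $g'(x_k)=0$. Since $\omega$ is monotone and subadditive, $|g'(x)-g'(x')|\le\frac12\omega(|x-x'|)$. By concavity,

$$g(x_{k+1})-g(x_k)=\int_0^{s_k/2}\omega(s)\,ds\ge s_k\,\omega(s_k)/8. \tag{4.2}$$

Let $Z$ consist of the graph of $g$ and the points $(x_{k+1},g(x_k))$, $k\ge1$. Define
$$h(u,v)=\max\{-u,\,-x^*-1\}+2\operatorname{dist}((u,v),Z).$$
This function is Lipschitz and bounded below, and $F(x)=-x$ for $x\le x^*+1$. Also
$$|l_k(d)-F(x_k+d)|\le2|g(x_k+d)-g(x_k)|\le|d|\,\omega(|d|),$$
so (i) holds.

Take $\Delta_k=s_{k-1}$. Take $B_k=\beta_k$ if $s_k=1/\beta_k$, and $B_k=0$ otherwise. For $|d|\le\Delta_k$,
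$$\phi_k(d)=-x_k-d+\tfrac12B_kd^2+2\operatorname{dist}((x_k+d,g(x_k)),Z),$$
and the last term vanishes at $d=s_k$. We show that $s_k$ is the unique minimizer.

If $B_k=1/s_k$, this holds because $s_k$ is the unique minimizer of $-d+\frac12B_kd^2$.

If $B_k=0$, then $\phi_k(d)>\phi_k(s_k)$ for $d<s_k$. Let $d=s_k+r$ with $0<r\le s_{k-1}-s_k$. Equality holds in (4.1), so (4.2) gives $r\le g(x_{k+1})-g(x_k)$. Every $(u,v)\in Z$ satisfies $u\le x_{k+1}$ or $v\ge g(x_{k+1})$. Hence the distance from $(x_{k+1}+r,g(x_k))$ to $Z$ is at least $r$, and $\phi_k(d)\ge\phi_k(s_k)+r$.

Thus $d_k=s_k$. The actual reduction is $s_k\ge P_k$, so the iteration is successful. The choice $\Delta_{k+1}=s_k=|d_k|$ obeys (1.5). □

For example, let $\omega(t)=t^\nu$ with $0<\nu<1$, and let $\beta_k=1$. The construction then has $B_k=0$ for all $k$. So "critical" cannot be replaced by "stationary" in Theorem 3.3(i), and definability cannot be omitted from Theorem 3.7.

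The Lipschitz condition on $J$ in Corollary 3.6(i) cannot be relaxed to any weaker concave modulus, even one that satisfies Osgood's condition.

**Corollary 4.2.** *Let $\omega$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\to0$. Then there is a nondecreasing sequence $\beta_k\ge1$ with $\sum_k1/\beta_k=\infty$ for which the conclusions of Theorem 4.1 hold.*

**Proof.** Given integers $1\le n_1<n_2<\cdots$, let $\{\beta_k\}$ consist of $n_1$ copies of $n_1$, then $n_2$ copies of $n_2$, and so on. Then $\sum_k1/\beta_k=\infty$, and
$$\int_0^1\min\Big\{N_\beta,\frac1\omega\Big\}dt\le\sum_j\int_0^{1/n_j}\min\Big\{n_j,\frac1{\omega(t)}\Big\}dt=\sum_j\int_0^1\min\Big\{1,\frac1{n_j\,\omega(s/n_j)}\Big\}ds.$$
By dominated convergence, each integral on the right tends to zero as $n_j\to\infty$. We choose $n_j$ so that it is at most $2^{-j}$. □

Finally, the inequality $\alpha(1+\nu)>1$ for Hölder continuous $h$ and $J$ is sharp in both parts of Theorem 3.3. Let $0<\nu\le1$ and $\alpha=1/(1+\nu)$, and take
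$$f(\xi,\eta)=(\xi,\ \eta-|\xi|^{1+\nu}),\qquad h(u,v)=|1-u|+2|v|^\alpha.$$
Start at the origin, with $\Delta_1\le1$ and $B_k=0$. The unique solution of the subproblem there is $d_k=(\Delta_k,0)$, and $F(d_k)=1+\Delta_k>F(0)$. So the iterates never move. The origin is not critical, because $J(0)$ is the identity and every element of $\partial h(0)$ has first component $-1$. In particular, for locally Lipschitz $J$, Theorem 3.3 covers terms $|f_i(x)|^p$ with $p>\frac12$, and can fail for $p=\frac12$.

## 5. Discussions

Our theorems concern some accumulation point. Under the acceptance rule (1.3), other accumulation points may be nonstationary even for smooth functions [20]. Suppose, however, that $\{B_k\}$ is bounded, and that a step is accepted exactly when $F(x_k)-F(x_k+d_k)\ge c_2P_k>0$. The proofs in Section 3 are unchanged, and their conclusions then hold at *every* accumulation point, by the following standard argument (compare [3, Theorem 6.4.6]).

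Let $\bar x$ be a nonstationary accumulation point. For all small $\varepsilon$, no iterate within $\varepsilon$ of $\bar x$ is $\varepsilon$-stationary. For such an iterate, Lemma 3.1(i) gives
$$F(x_k)-F(x_{k+1})\ge\tfrac14c_2\kappa\varepsilon\min\Big\{\|x_{k+1}-x_k\|,\ \tau/\sup_jM_j\Big\}.$$
So each passage from distance at most $\varepsilon/2$ from $\bar x$ to distance greater than $\varepsilon$ reduces $F$ by a fixed amount, and there are only finitely many passages. Hence $x_k\to\bar x$, and the theorems apply to $\bar x$ itself.

For convex $h$, a stationary point has no direction of first order descent. Without convexity this stronger conclusion is false for these algorithms. Let $h(u,v)=\min\{u,v\}$, $f(x)=(x^2/2,x)$, $x_1=1$, $\Delta_1\ge\frac12$ and $B_k=k+1$. At $x_k=1/k$ the two quadratic branches of $\phi_k$ have least values
$$\frac1{2k(k+1)}\qquad\text{and}\qquad\frac{k+2}{2k(k+1)},$$
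and the smaller is attained at $d=-1/(k(k+1))$. This step is successful, and (1.5) keeps the next one feasible. Thus $x_k=1/k\to0$, although $F(x)=x$ for $x<0$. The limit is stationary only in the sense of Section 2.

The main cost of dropping convexity lies in the subproblem. It needs no new evaluations of $f$, but its global solution may be expensive. If $h$ is a minimum of finitely many convex functions and $B_k$ is positive semidefinite, it splits into finitely many convex problems. Theorem 3.3(ii) also shows that a fixed fraction of the optimal reduction is enough when successful iterations do not reduce the radius.

Worst-case iteration bounds with growing matrices, of the kind known for smooth problems [6] and for regularized problems [12], are not pursued here; see [19] for a survey of the earlier theory. We do not know whether Theorem 3.7 remains true when $J$ is only continuous.

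## References

[1] P. Apkarian, D. Noll and L. Ravanbod, "Nonsmooth bundle trust-region algorithm with applications to robust stability", *Set-Valued and Variational Analysis* 24 (2016) 115–148.

[2] C. Christof, J.C. De los Reyes and C. Meyer, "A nonsmooth trust-region method for locally Lipschitz functions with application to optimization problems constrained by variational inequalities", *SIAM Journal on Optimization* 30 (2020) 2163–2196.

[3] A.R. Conn, N.I.M. Gould and Ph.L. Toint, *Trust-region methods* (SIAM, Philadelphia, 2000).

[4] D. Davis, D. Drusvyatskiy, S. Kakade and J.D. Lee, "Stochastic subgradient method converges on tame functions", *Foundations of Computational Mathematics* 20 (2020) 119–154.

[5] J.E. Dennis, S.B. Li and R.A. Tapia, "A unified approach to global convergence of trust region methods for nonsmooth optimization", *Mathematical Programming* 68 (1995) 319–346.

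[6] Y. Diouane, M.L. Habiboullah and D. Orban, "Complexity of trust-region methods in the presence of unbounded Hessian approximations", Cahier du GERAD G-2024-43 (2024).

[7] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, "Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria", *Mathematical Programming* 185 (2021) 357–383.

[8] R. Fletcher, "A model algorithm for composite nondifferentiable optimization problems", *Mathematical Programming Study* 17 (1982) 67–76.

[9] G.N. Grapiglia, J. Yuan and Y. Yuan, "On the convergence and worst-case complexity of trust-region and regularization methods for unconstrained optimization", *Mathematical Programming* 152 (2015) 491–520.

[10] D. Greenstein and N. Hallak, "Achieving directional-stationarity from a single random direction step", arXiv:2605.22045 (2026).

[11] J. Larson, M. Menickelly and B. Zhou, "Manifold sampling for optimizing nonsmooth nonconvex compositions", *SIAM Journal on Optimization* 31 (2021) 2638–2664.

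[12] G. Leconte and D. Orban, "Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization", arXiv:2312.15151 (2023).

[13] M.J.D. Powell, "On the global convergence of trust region algorithms for unconstrained minimization", *Mathematical Programming* 29 (1984) 297–303.

[14] L. Qi and J. Sun, "A trust region algorithm for minimization of locally Lipschitzian functions", *Mathematical Programming* 66 (1994) 25–43.

[15] J. Rieussec and F. Bastin, "Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity", arXiv:2606.30202 (2026).

[16] R.T. Rockafellar and R.J.-B. Wets, *Variational analysis* (Springer, Berlin, 1998).

[17] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures", *Duke Mathematical Journal* 84 (1996) 497–540.

[18] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings", *Mathematische Annalen* 264 (1983) 495–515.

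[19] Y. Yuan, "Recent advances in trust region algorithms", *Mathematical Programming* 151 (2015) 249–281.

[20] Y. Yuan, "An example of non-convergence of trust region algorithms", in: Y. Yuan, ed., *Advances in nonlinear programming* (Kluwer, Dordrecht, 1998).

[21] Y. Yuan, "Conditions for convergence of trust region algorithms for nonsmooth optimization", *Mathematical Programming* 31 (1985) 220–228.
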